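# Knowing the end is not enough: worst-case uniform loss in bin packing is exponential in the bin size

Claude

*Autonomous unpublished manuscript*

We study online stochastic bin packing with integer capacity $B$ and $T$ i.i.d. items of integer size, where every size that occurs has probability at least $\beta$. Banerjee and Freund (2024) showed that, given enough notice of the end, the additive loss against the hindsight optimum is bounded by an instance-dependent constant. We determine how large this constant must be. Suppose the horizon and the distribution are known, $B$ and $T$ are sufficiently large, and $\beta\le 1/B$. Then the worst-case optimal loss lies between $c\min\{\sqrt T,2^{cB}/\beta\}$ and $C\min\{\sqrt T,2^{CB}/\beta\}$, for absolute constants $c,C>0$. In the worst case, uniform loss guarantees therefore improve on the order $\sqrt T$ only at exponentially long horizons.

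The exponential lower bound holds even for the uniform distribution on a suitable set of sizes in $(B/4,B/2)$, so that bins hold at most three items. If bins hold at most two items, the loss is polynomial in $B$ and $1/\beta$.

## 1 INTRODUCTION

We consider online bin packing under three assumptions that favor the controller:

(i) *Discrete sizes*: Bins have integer capacity $B$, and items have integer sizes.

(ii) *Thick arrivals*: Items are i.i.d., and each size in the support has probability at least $\beta$.

(iii) *Full information about the model*: The distribution and the horizon $T$ are known from the start.

The *loss* of an algorithm is the expected number of bins it uses beyond the optimal packing of the same items. Two guarantees are available. Liu and Li (2021) obtain loss $O(\sqrt T)$ with a universal constant. Banerjee and Freund (2024) obtain *uniform loss*, that is, a bound independent of $T$. Both results need less than (i)–(iii).

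The second bound is better on each fixed instance once $T$ is large. However, it depends on a sensitivity constant of the configuration linear program (LP), which is not evaluated in terms of $B$. Banerjee and Freund leave the exact dependence of their guarantees on the instance open, and Liu and Li remark that they see no way to remove it. One might hope that a sharper analysis, or a better algorithm, gives loss polynomial in $B$ and $1/\beta$. We show that this is impossible. Our contributions are the following.

**The size of the constant.** For large $B$ and $\beta\le1/B$, the best horizon-independent guarantee valid for all instances satisfying (i)–(iii) is $2^{\Theta(B)}/\beta$. For large $T$ up to $2^{cB}/\beta^2$, the worst-case loss is $\Theta(\sqrt T)$, with no hidden dependence on $B$ (Theorem 2.1). The lower bound holds for all online algorithms, including those that never commit a bin to a configuration. It rests on an exchange that doubles a small imbalance.

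*Example 1.1.* With $B=300$, consider three ways of changing the contents of a bin:
$$\{107,107,85\}\to\{104,111,85\},\quad \{109,109,82\}\to\{107,111,82\},\quad \{111,111,77\}\to\{109,114,77\}.$$
Apply the first two once each and the third twice. The packing then holds one $104$ in place of a $107$, and two $114$s in place of two $111$s. The same pattern, shifted up by $7$, turns an imbalance of two into an imbalance of four, and so on. We build an instance with $\Omega(B)$ such steps in which every shortcut costs bins. A clairvoyant can perform exponentially many exchanges, whereas an online algorithm learns too late which ones are needed.

**No rare items.** Rare types are a known obstacle to small loss, but they do not explain the exponential factor. For every large $B$, there is a set of sizes in $(B/4,B/2)$ whose uniform distribution forces loss $2^{\Omega(B)}$ at every horizon $T\ge 2^B$ (Theorem 2.2).

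**Lookahead and repacking.** For every large $T$, there is an instance with $B=O(\log T)$ and $\beta=\Omega(1/\log T)$ on which the loss is $\Omega(\sqrt T)$. This remains true if the algorithm sees $cT$ arrivals ahead and may repack $cT/\log T$ items (Corollary 4.6).

**Two items versus three.** Under (i)–(iii) we give an algorithm whose loss bound is linear in an LP sensitivity constant (Theorem 2.3). With $k$ sizes and at most two items per bin, its loss is $O(k^2/\beta)$. The exponential dependence thus begins at exactly three items per bin.

### 1.1 Related Work

The closest work is Banerjee and Freund (2024), whose benchmark we use. Their impossibility results each drop a hypothesis of their theorem, for example by announcing the horizon late or by making a type rare. Our instances satisfy those hypotheses, and we bound the constant in the conclusion. Our algorithm adapts their action budgets based on lower confidence bounds. Its analysis is a form of the compensated coupling of Vera and Banerjee (2021), and thresholding with infrequent re-solving is due to Bumpensanti and Wang (2020). What we add on this side is the explicit dependence on the instance.

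**Bin packing.** Csirik et al. (2006) bound the expected waste by $\sqrt{2TB}$ for perfectly packable distributions. Gupta and Radovanović (2020) obtain loss $\mathrm{poly}(B)\sqrt T$ for all integer distributions. Darmasubramanian et al. (2026) obtain asymptotically optimal packings in more general arrival models. The lower bound of Shor (1986) uses a continuous distribution and an unknown horizon. The $\Omega(\sqrt T)$ example of Liu and Li (2021) separates the hindsight optimum from its fluid relaxation, which does not bound the loss. We know of no earlier lower bound under (i)–(iii) that is superpolynomial in $B$ and $1/\beta$.

**Instance-dependent constants.** Arlotto and Gurvich (2019) show that bounded regret in the multisecretary problem must depend on the smallest probability. In dynamic matching, Kerimov et al. (2024) relate the regret achievable at all times to the reciprocal of a general position gap. Our final step compares a fluctuation of order $\sqrt\tau$ with a small linear drift, an idea familiar from these works and from queueing theory.

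**Sensitivity.** General perturbation bounds are due to Cook et al. (1986) and Mangasarian and Shiau (1987). Berndt et al. (2021) use chains of configurations to obtain exponential sensitivity, and our construction shares the idea of a multiplying chain. They isolate their chain with a custom objective, whereas we must do so with the number of bins as the objective and with capacity linear in the chain length. Jansen et al. (2025) show that exactly optimal packings can require exponentially many configurations. Such results concern optimal solutions only. A lower bound on the loss must also control every packing within exponentially many bins of the optimum.

## 2 PRELIMINARIES

Throughout, $c$ and $C$ denote positive absolute constants whose values may change between statements. The constants $B_0,T_0,m_0,C_0,C_1$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are also absolute. Vector inequalities and positive parts are taken componentwise.

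**Instances and Arrivals.** An instance consists of an integer capacity $B$, a set $\Theta$ of $k$ types with distinct sizes $s_\theta\in\{1,\dots,B\}$, and a distribution $p$ on $\Theta$. It is *$\beta$-thick* if $p_\theta\ge\beta$ for all $\theta$. In each of $T$ periods an independent item of law $p$ arrives. We write $N$ for the vector of total counts.

**Configurations.** A configuration is a nonempty multiset of types that fits in a bin, viewed as a vector $J\in\mathbb Z_{\ge0}^\Theta$. Let $A$ be the matrix whose columns are all configurations, and let $r$ be the largest number of items in one. For $v\in\mathbb R^\Theta$ we write $v(J)=v\cdot J$. A *basis* is an invertible $k\times k$ submatrix $M$ of $A$, and
$$\kappa=\max_{M\text{ basis}}\ \max_{i,j}\big|(M^{-1})_{ij}\big|.$$
The single-item configurations form a basis, so $\kappa\ge1$.

**Performance Benchmark.** An online algorithm knows the instance and $T$, may randomize, and irrevocably places each item in a bin on arrival. If $P$ is its final packing and $|P|$ is the number of nonempty bins, its loss is
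$$\mathcal L_{\mathsf{ALG}}=\mathbb E\big[\,|P|-\mathsf{OPT}(N)\,\big].$$
Let $\mathcal L(B,\beta,T)$ be the supremum of $\inf_{\mathsf{ALG}}\mathcal L_{\mathsf{ALG}}$ over all $\beta$-thick instances of capacity $B$.

**Theorem 2.1.** *For all $B\ge B_0$, $0<\beta\le 1/B$ and $T\ge T_0$,*
$$c\,\min\Big\{\sqrt T,\ \frac{2^{B/2520}}{\beta}\Big\}\ \le\ \mathcal L(B,\beta,T)\ \le\ C\,\min\Big\{\sqrt T,\ \frac{B^3\exp(B)}{\beta}\Big\}.$$
*The lower bound uses only sizes in $(B/4,B/2)$. Given $B$ and $\beta$, a single instance attains it for all $T\ge C\,2^{B/1260}/\beta^2$.*

**Theorem 2.2.** *For every $B\ge B_0$ there is a set of integers in $(B/4,B/2)$ such that, under the uniform distribution on this set, every online algorithm has loss at least $2^{cB}$ for every $T\ge 2^B$.*

**Theorem 2.3.** *On every $\beta$-thick instance with known $p$ and $T$, Algorithm 1 has loss at most $Ck^2r\kappa/\beta$. Moreover, $\kappa\le\min\{\exp(B),r^{k-1}\}$, and $\kappa=1$ if $r\le2$.*

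The lower bounds carry over to the model of Banerjee and Freund, in which items are assigned to maximal configurations and bins are counted fractionally. Indeed, an algorithm in that model yields an online packing with at most one extra bin per maximal configuration. This is at most $k^3$ extra bins on our instances, and their benchmark is at most $\mathsf{OPT}(N)$. Withholding $p$ or $T$ can only increase the optimal loss.

## 3 ALGORITHMIC FRAMEWORK

This section proves the upper bounds. Proofs of all lemmas are in Appendix A. For $d\in\mathbb R^\Theta$, define
$$V(d)=\min\{\|z\|_1:\ Az\ge d,\ z\ge0\}.$$
Then $V(N)\le\mathsf{OPT}(N)$. The function $V$ is nondecreasing, and it is $1$-Lipschitz in $\ell_1$ because extra demand can be covered by single-item bins.

**Lemma 3.1.** *One can select optimal solutions $z(d)$ for $V(d)$, each with at most $k$ nonzero entries, such that $\|z(d)-z(d')\|_\infty\le\kappa\|d-d'\|_1$.*

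**Lemma 3.2.** *We have $\kappa\le\min\{\exp(B),r^{k-1}\}$. If $r\le2$, then $\kappa=1$.*

The algorithm reserves bins, each labeled with a configuration. The vector $F$ counts the unfilled slots of each type in reserved bins, and $\tau$ is the number of periods left.

> **ALGORITHM 1.** Set $F=0$ and $\tau=T$. While $\tau\ge 8kr/\beta$, run the following epoch.
>
> 1. Let $\rho=\beta\tau/(8kr)$ and $z=z(\tau p-F)$.
> 2. Reserve $x_J=\lfloor(z_J-\rho)^+\rfloor$ bins of each configuration $J$, and add $Ax$ to $F$.
> 3. Place each of the next $\lfloor\tau/2\rfloor$ items in a free slot of its type and update $F$. An item with no such slot *overflows* into a bin of its own.
> 4. Replace $\tau$ by $\lceil\tau/2\rceil$.
>
> After the last epoch, give each remaining item its own bin.

The loss is linear in $\kappa$ because a wrong reservation is charged only for the forecast error, and not for the number of bins reserved.

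*Proof of Theorem 2.3.* Let $\bar N$ count the arrivals still to come. Let $U$ be the number of bins reserved or opened so far, plus $V(\bar N-F)$. Initially $U=V(N)\le \mathsf{OPT}(N)$, and at the end $U\ge|P|$. Filling a slot leaves $U$ unchanged, and giving an item its own bin raises $U$ by at most one. The items after the last epoch thus contribute at most $8kr/\beta$. It remains to bound the contributions of reservations and overflows. Note that $\tau$ shrinks by a factor of at least $3/2$ per epoch.

*Reservations.* Put $\Psi(d)=\|x\|_1+V(d-Ax)-V(d)$. With $F$ as at the start of the epoch, step 2 changes $U$ by $\Psi(\bar N-F)$. If $x\le z(d)$, then $\Psi(d)\le0$, since $z(d)-x$ covers $d-Ax$.

Let $Y=\|\bar N-\tau p\|_1$. We have $\Psi(\tau p-F)\le0$ and $\Psi$ is $2$-Lipschitz, so the change in $U$ is at most $2Y$. If $\kappa Y\le\rho$, then Lemma 3.1 gives $x\le z(\bar N-F)$, and the change is at most $0$.

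The vector $\bar N-\tau p$ is a sum of $\tau$ independent centered vectors of squared Euclidean norm at most $2$. Expanding its second and fourth moments and using $\|\cdot\|_1\le\sqrt k\|\cdot\|_2$ gives $\mathbb EY\le\sqrt{2k\tau}$ and $\mathbb EY^4\le12k^2\tau^2$. With $Q=8kr\kappa/\beta$, the expected change is therefore at most
$$2\,\mathbb E\big[Y\mathbf 1_{\{Y>\tau/Q\}}\big]\le2\min\big\{\sqrt{2k\tau},\ 12k^2Q^3/\tau\big\}.$$
Use the first term when $\tau\le kQ^2$ and the second otherwise. Both geometric sums are $O(kQ)$.

*Overflows.* Since $\rho\ge1$, we have $z_J-x_J\le2\rho$ for each of the at most $k$ configurations used by $z$. After step 2, therefore,
$$F_\theta\ge\tau p_\theta-2kr\rho\ge\tfrac34\mu,\qquad\text{where }\mu=\tau p_\theta\ge8.$$
The number $X$ of type-$\theta$ arrivals in the epoch is binomial with mean at most $\mu/2$, so $\mathbb E(X-\mathbb EX)^4\le 3\mu^2/4+\mu/2\le\mu^2$. The expected overflow of this type is at most
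$$\mathbb E(X-\mathbb EX-\mu/4)^+\le\mu^2/(\mu/4)^3=64/\mu.$$
Summing over epochs and types gives $O(k)$.

The total is $O(kQ)=O(k^2r\kappa/\beta)$. Lemma 3.2 supplies the bounds on $\kappa$. □

Since $k,r\le B$, this gives the second upper bound in Theorem 2.1. The first is the theorem of Liu and Li (2021): with unit bins, known $T$, and i.i.d. sizes from any distribution on $(0,1)$, an online algorithm has loss at most $C\sqrt T$ for a universal $C$. (Before rescaling, a size $B$ can be replaced by $B-\frac12$ without changing the configurations.)

## 4 IMPOSSIBILITY RESULTS

We construct an instance together with two weight vectors, $y$ and $w$. The clairvoyant will typically use at most $y\cdot N+k$ bins. Any packing close to this value must account for $w\cdot N$ through two special configurations, each of exponentially small $w$-weight. The last arrivals then move $w\cdot N$ by more than an online algorithm can follow.

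### 4.1 The instance

**A ladder.** Write an integer as $i=3j+\nu$ with $\nu\in\{0,1,2\}$, and define
$$\xi_i=7j+2\nu,\qquad u_i=(6-\nu)2^{-j},\qquad h_i=6-u_i.$$
Starting from $i=0$, we have $\xi=0,2,4,7,9,11,14,\dots$ and $h_i=0,1,2,3,3.5,4,4.5,\dots$. The positions $\xi_i$ grow linearly, while the increments $h_{i+1}-h_i=2^{-j}$ decay exponentially. Let $i^+=i+2$ if $\nu=0$ and $i^+=i+1$ otherwise. Set $\zeta_i=\xi_{i-1}+\xi_{i^+}$.

**Lemma 4.1.** *For every $i$, we have $2\xi_i\le\zeta_i\le2\xi_i+1$ and $h_{i-1}+h_{i^+}=2h_i$. Moreover, $\xi_{i'}+\xi_{i''}\le\zeta_i$ implies $h_{i'}+h_{i''}\le2h_i$.*

In other words, the pairs $(i,i)$ and $(i-1,i^+)$ tie as the most valuable ways to fill a gap of length $\zeta_i$.

**Types and sizes.** Fix $m\ge1$ and put
$$n=3m,\qquad H=\xi_n=7m,\qquad h=h_n,\qquad D=2h-2,\qquad\eta=2^{1-m}.$$
Then $3\le h<6$, $h\le D<10$ and $\eta\le1$. Also $h_{n-1}=h-\eta$ and $h_{n-2}=h-2\eta$.

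The instance has two ladders and one type $e$ that links them, for a total of $k=12m+1$ types. Each type has a zone, a position, and two auxiliary weights $g$ and $g'$.

| type | zone | position | $g$ | $g'$ |
|---|---|---|---|---|
| $a_i$, $0\le i\le n$ | $0$ | $\xi_i$ | $h_i$ | $0$ |
| $b_i$, $1\le i<n$ | $0$ | $-\zeta_i$ | $-2h_i$ | $0$ |
| $a'_i$, $0\le i\le n$ | $1$ | $\xi_i$ | $h$ | $h-2+h_i$ |
| $b'_i$, $1\le i<n$ | $-2$ | $-\zeta_i$ | $-2h$ | $-2(h-2+h_i)$ |
| $e$ | $-1$ | $-\xi_{n-1}-\xi_n$ | $-2h$ | $-D$ |

Positions lie in $(-2H,H]$. Hence the *offsets* $o_\theta=4H\cdot\text{zone}+\text{position}$ are distinct integers in $(-10H,5H]$. For any $B\ge2520m$, set
$$s_\theta=\lfloor B/3\rfloor+3o_\theta\in(B/4,B/2).$$
Any two items fit in a bin, no four do, and three fit exactly when their offsets sum to at most $0$.

A triple with positive zone sum contains some $a'_i$. Its positions then sum to more than $-4H$, so it does not fit. Thus a triple that fits has zone sum at most $0$. If its zone sum equals $0$, its positions sum to at most $0$.

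**The intended configurations.** Let $\mathcal K$ consist of the following multisets, all of which fit.

- *Rungs:* $\{a_i,a_i,b_i\}$, $\{a_{i-1},a_{i^+},b_i\}$ and their primed versions, for $1\le i<n$. These have level $\lfloor i/3\rfloor$.
- *Links:* $\{a_{n-1},a'_n,e\}$ and $\{a_n,a'_{n-1},e\}$. These have level $m$.
- *Anchors:* $\{a_0,a_0,a_0\}$, $\{a_n,a'_n,b'_1\}$ and $\{a'_n,a'_n\}$. These have level $0$.

There are $4(n-1)+5=k$ of them, containing $3k-1$ items in total. The vector $q=\sum_{J\in\mathcal K}J$ satisfies $1\le q_\theta\le5$ for all $\theta$, and $q_{a_1}\ge q_{b_1}=2$.

**The distribution.** For $0<\gamma\le1/(3k-1)$, let $I(m,\gamma)$ be the instance with
$$p=\gamma q+\frac{1-(3k-1)\gamma}{3}\,\{a_1,a_1,b_1\}.\tag{1}$$
It is $\gamma$-thick, and every type other than $a_1$ and $b_1$ has probability at most $5\gamma$.

### 4.2 Near-optimal packings

The next two lemmas cover all configurations, including those outside $\mathcal K$.

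**Lemma 4.2.** *Every three-item configuration $J$ satisfies $g(J)\le0$ and $g'(J)\le0$. If $J$ is not a link, then $g(J)+g'(J)\le-2\eta J_e$.*

Let $\mathbf 1_e$ be the indicator of type $e$, and define
$$y=\frac13+\frac{g+g'+\eta\mathbf 1_e}{6(h+D)},\qquad w=g-\frac hD\,g'.$$
From the table, $w_{a_1}=1$, $w_{b_1}=-2$ and $\|w\|_\infty\le32$.

**Lemma 4.3.** *We have $y(J)=1$ for all $J\in\mathcal K$. Each link satisfies $|w(J)|\le\eta$. Every configuration that is not a link satisfies $|w(J)|\le192\,(1-y(J))$.*

For a packing $P$, let $\Phi(P)$ be the sum of $w(J)$ over the bins whose content $J$ is a link. Summing Lemma 4.3 over bins shows that every packing $P$ of $N$ satisfies
$$|P|-y\cdot N\ \ge\ \frac1{192}\,\big|w\cdot N-\Phi(P)\big|.\tag{2}$$

To show that the clairvoyant nearly attains $y\cdot N$, we bound the inverse of the matrix $M$ whose columns are $\mathcal K$.

**Lemma 4.4.** *Every $v\in\mathbb R^\Theta$ satisfies $\|v\|_\infty\le C_0\sum_{J\in\mathcal K}2^{\mathrm{level}(J)}|v(J)|$. In particular, $M$ is invertible, and row $J$ of $M^{-1}$ has entries of absolute value at most $C_02^{\mathrm{level}(J)}$.*

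**Lemma 4.5.** *There is $C_1\ge1$ such that, on $I(m,\gamma)$ with $T\ge C_1(2^m/\gamma)^2$, we have $\mathsf{OPT}(N)\le y\cdot N+k$ with probability at least $3/4$.*

### 4.3 The final periods

We prove the lower bound for a larger class of algorithms. An algorithm with *lookahead* $L$ sees all arrivals through period $t+L$ when acting in period $t$. A *move* takes a packed item out of its bin and places it in another. Moves may be made at any time, including after the last arrival.

**Proposition 1.** *Consider $I(m,\gamma)$ with $m\ge m_0$. Put $\Lambda=2^m/\gamma$ and $\alpha=p_{b_1}$, and let $T\ge C_1\Lambda^2$. Every online algorithm has loss at least $c\alpha\Lambda$. This holds even with lookahead up to $c\alpha\Lambda^2$ and up to $c\alpha2^m\Lambda$ moves.*

*Proof.* Set
$$\varepsilon=1/12800,\qquad R=\varepsilon\alpha\Lambda,\qquad\tau=\lceil\varepsilon^2\alpha\Lambda^2\rceil.$$
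Since $\alpha\ge2\gamma$, we have $R\ge\varepsilon2^{m+1}$. Choose $m_0$ so that $R\ge3072k$ for all $m\ge m_0$. Then $\varepsilon^2\alpha\Lambda^2=R^2/\alpha\ge1$, so $\tau\le2\varepsilon^2\alpha\Lambda^2\le T/2$.

Allow lookahead $\tau$ and at most $2^mR/64$ moves. Let $P_0$ be the packing after period $T-2\tau$, and let $P$ be the final packing.

*The target fluctuates.* Let $\sigma^2$ be the variance of $w_\theta$ under $p$. The values $1$ and $-2$ each have probability at least $\alpha$, so $\sigma^2\ge\alpha$ and $\sigma\sqrt\tau\ge R$. Let $W$ be the total $w$-weight of the last $\tau$ arrivals.

By the Berry–Esseen theorem (see Shevtsova 2011), a standardized sum of $\tau$ i.i.d. variables with variance $\sigma^2$ and third absolute central moment $\rho_3$ has distribution function within $\rho_3/(\sigma^3\sqrt\tau)$ of the standard normal one. Here $\rho_3\le64\sigma^2$. Hence, for every real $x$,
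$$\mathbb P\big[|W-x|\le R/4\big]\le\frac1{2\sqrt{2\pi}}+\frac{128}R\le\frac14.$$
The packing $P_0$ is determined by the first $T-\tau$ arrivals and the algorithm's randomness. So $w\cdot N-\Phi(P_0)$ equals $W$ plus a variable independent of $W$. With probability at least $3/4$, therefore,
$$|w\cdot N-\Phi(P_0)|>R/4.\tag{3}$$

*The algorithm cannot follow.* A link bin already holds three items and cannot receive another. An arrival thus changes $\Phi$ only by completing a link, and then by at most $\eta$.

Only five types occur in links, each with probability at most $5\gamma$. By Markov's inequality, with probability at least $3/4$, at most $200\gamma\tau$ such items arrive in the last $2\tau$ periods. As $\gamma\eta=2/\Lambda$, they change $\Phi$ by at most $400\tau/\Lambda\le800\varepsilon R=R/16$. Each move changes $\Phi$ by at most $2\eta$, which adds at most $R/16$ in total. So, with probability at least $3/4$,
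$$|\Phi(P)-\Phi(P_0)|\le R/8.\tag{4}$$

With probability at least $1/4$, the event of Lemma 4.5 holds together with (3) and (4). Inequality (2) then gives
$$|P|-\mathsf{OPT}(N)\ge R/1536-k\ge R/3072.$$
Since $|P|\ge\mathsf{OPT}(N)$ always, the loss is at least $R/12288$. □

*Proof of Theorem 2.1.* The upper bound was proved in Section 3. Let $m^*=\lfloor B/2520\rfloor$, which is at least $m_0$ for $B\ge B_0$. For $m_0\le m\le m^*$ and $\beta\le\gamma\le1/(6k)$, the instance $I(m,\gamma)$ can be realized with capacity $B$. It is $\beta$-thick, and $\alpha\ge1/6$ by (1).

As $\gamma$ varies, $\Lambda$ ranges over $[\,6(12m+1)2^m,\ 2^m/\beta\,]$. Because $1/\beta\ge B\ge2520m$, these intervals are nonempty and consecutive ones overlap. For $T\ge T_0$ we can therefore choose $(m,\gamma)$ with
$$\Lambda=\min\big\{\sqrt{T/C_1},\ 2^{m^*}/\beta\big\}.$$
Proposition 1 gives the lower bound. Once $T\ge C_14^{m^*}/\beta^2$, the choice is $I(m^*,\beta)$, regardless of $T$. □

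*Proof of Theorem 2.2.* Take $m=\lfloor B/12600\rfloor$ and $\gamma=1/(3k-1)$, so that $p=\gamma q$. Replace each type $\theta$ by the $q_\theta\le5$ sizes
$$\lfloor B/3\rfloor+15o_\theta-t,\qquad t=0,\dots,q_\theta-1.$$
These $3k-1$ sizes are distinct and lie in $(B/4,B/2)$. A triple with offset sum at most $0$ fits. A triple with positive offset sum has total size at least $(B-2)+15-12>B$. Feasibility thus depends only on the original types, exactly as before.

Under the uniform distribution on the new sizes, the original type has law $p$, and an algorithm could generate the label $t$ by itself. The optimal loss therefore equals that of $I(m,\gamma)$. Here $\alpha\Lambda=2^{m+1}$, and $C_1\Lambda^2\le2^B$ for large $B$. Proposition 1 completes the proof. □

**Corollary 4.6.** *For every $T\ge T_0$ there is an $\Omega(1/\log T)$-thick instance with $B=O(\log T)$ on which every algorithm with lookahead at most $cT$ and at most $cT/\log T$ moves has loss at least $c\sqrt T$.*

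*Proof.* Take $\gamma=1/(6k)$, so that $\alpha\ge1/6$ and $\Lambda=6(12m+1)2^m$. Let $m$ be the largest integer with $C_1\Lambda^2\le T$, and let $B=2520m$. Then $m=\Theta(\log T)$, $\Lambda=\Theta(\sqrt T)$ and $2^m\Lambda=\gamma\Lambda^2=\Theta(T/\log T)$. Apply Proposition 1. □

**Scope.** We have not optimized constants. The results determine the order of the exponent but not its coefficient, and they say nothing about small $B$ or typical instances. The upper bound of Theorem 2.3 is proved for known $p$ and $T$, and we make no claim about running time.

## A OMITTED PROOFS

### A.1 Proofs of Lemmas in Section 3

*Proof of Lemma 3.1.* This is a standard parametric LP argument. We have $V(d)=V(d^+)$, and $d\mapsto d^+$ does not increase $\ell_1$ distances, so we may assume $d,d'\ge0$. Surplus items can be deleted from configurations, so we may also impose $Az=d$.

Perturb the all-ones cost vector slightly and generically. We require that, in every basis, all nonbasic reduced costs become nonzero and those that were already nonzero keep their signs. The perturbed LP then has a unique optimum $z(d)$ for each $d\ge0$. This optimum is basic, and it is also optimal for the original costs.

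The closed convex cones $\{d:M^{-1}d\ge0\}$, over the dual feasible bases $M$ of the perturbed LP, cover the nonnegative orthant. On each of them, $z(d)$ equals $M^{-1}d$ padded with zeros. Split the segment from $d$ to $d'$ into finitely many pieces, each within one cone. The claimed bound holds on each piece by the definition of $\kappa$, and summing over the pieces proves it. □

*Proof of Lemma 3.2.* A basis has a nonzero integer determinant. By Cramer's rule, $\kappa$ is at most the largest absolute value of a $(k-1)\times(k-1)$ minor of $A$. Columns of $A$ have $\ell_1$ norm at most $r$, so Hadamard's inequality bounds such a minor by $r^{k-1}$.

Alternatively, multiply row $\theta$ by $s_\theta/B$. All columns then have $\ell_1$ norm at most $1$. Since the sizes are distinct integers, each minor of $A$ has absolute value at most
$$\prod_\theta \frac B{s_\theta}\le\frac{B^B}{B!}\le\exp(B).$$

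Now let $r\le2$, and let $v$ be the row of $M^{-1}$ belonging to a column $J$. It spans the solution space of the equations $v(J')=0$ for the other columns $J'$ of $M$. Each equation has the form $v_\theta=0$ or $v_\theta=-v_{\theta'}$, so $v'=\operatorname{sign}(v)$ is also a solution. Hence $v=v'/v'(J)$, where $v'(J)$ is a nonzero integer, and $\|v\|_\infty\le1$. □

### A.2 Proofs of Lemmas in Section 4

*Proof of Lemma 4.1.* For $i=3j+\nu$, the definitions give the following values.

| $\nu$ | $2\xi_i-14j$ | $\zeta_i-14j$ | $\xi_{i-2}+\xi_{i+3}-14j$ | $2^j\cdot2u_i$ | $2^j(u_{i-1}+u_{i^+})$ | $2^j(u_{i-2}+u_{i+2})$ |
|---|---|---|---|---|---|---|
| 0 | 0 | 1 | 2 | 12 | 8 + 4 | 10 + 4 |
| 1 | 4 | 4 | 6 | 10 | 6 + 4 | 8 + 3 |
| 2 | 8 | 9 | 11 | 8 | 5 + 3 | 6 + 2.5 |

This proves the first two claims. For the last, let $i'\le i''$ satisfy $\xi_{i'}+\xi_{i''}\le\zeta_i$. We must show $u_{i'}+u_{i''}\ge2u_i$. The sequence $u$ is positive and decreasing, and consecutive values of $\xi$ differ by at least $2$. In particular $i'\le i$.

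- If $i'=i$, then $i''=i$.
- If $i'=i-1$, then $i''\le i^+$, and the table applies.
- If $i'=i-2$, then $i''\le i+2$ because $\xi_{i-2}+\xi_{i+3}>\zeta_i$, and the table applies.
- If $i'\le i-3$, then $u_{i'}\ge u_{i-3}=2u_i$. □

*Proof of Lemma 4.2.* All types have $g\le h$ and $g'\le D$. Types outside zone $1$ have $g'\le0$. Types in negative zones have $g=-2h$ and $g'\le-D$, since $h_i\ge1$ for $i\ge1$.

*The bound on $g$.* If $J$ contains an item from a negative zone, then $g(J)\le-2h+h+h=0$. Otherwise all its items lie in zone $0$, and their positions sum to at most $0$. We count the $b$-items in $J$.

- With none, $J=\{a_0,a_0,a_0\}$ and $g(J)=0$.
- With one, Lemma 4.1 gives $g(J)\le0$.
- With two copies of $b_1$ and an item $a_i$, we have $\xi_i\le8$. So $h_i\le3$ and $g(J)\le-1$.
- With any other two $b$-items, $g(J)\le-2-4+h<0$.
- With three, every term is negative.

*The bound on $g'$.* We count the $a'$-items in $J$. With none, every term is nonpositive. With exactly one, $J$ also contains an item from a negative zone, so $g'(J)\le D-D+0=0$. With two, say $a'_{i'}$ and $a'_{i''}$, the third item must be some $b'_i$. The zone sum is then $0$, and Lemma 4.1 gives $g'(J)=h_{i'}+h_{i''}-2h_i\le0$. Three $a'$-items do not fit.

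*The last claim.* The case $J_e=0$ follows from the two bounds above. If $J_e\ge2$, then $g(J)\le-3h\le-6\eta$. If $J_e=1$ and $J$ has no $a'$-item, then $g'(J)\le-D\le-2\eta$.

The remaining case is $J=\{e,a'_i,\theta\}$, where $\theta\ne e$ lies outside zone $1$. If $\theta$ is a $b$- or $b'$-item, then $g(J)\le-h\le-2\eta$. If $\theta=a_{i'}$, then
$$g(J)=h_{i'}-h,\qquad g'(J)=h_i-h.\tag{5}$$
The choice $i=i'=n$ does not fit, and $i+i'=2n-1$ gives a link. Otherwise, either $i=i'=n-1$ or one index is at most $n-2$. In both cases the sum is at most $-2\eta$. □

*Proof of Lemma 4.3.* On the rungs, $g$ and $g'$ both vanish by Lemma 4.1. They also vanish on the two three-item anchors; for instance, $g'(\{a_n,a'_n,b'_1\})=0+D-2(h-1)=0$. By (5), the pair $(g(J),g'(J))$ equals $(-\eta,0)$ or $(0,-\eta)$ on a link. Finally, $y_{a'_n}=1/2$. These facts give the first two claims.

Let $J$ be a triple that is not a link. By Lemma 4.2 and $h\le D$,
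$$1-y(J)=\frac{|g(J)|+|g'(J)|-\eta J_e}{6(h+D)}\ge\frac{|g(J)|+|g'(J)|}{12(h+D)}\ge\frac{|w(J)|}{192}.$$

For a type $\theta$, put $x=h-g_\theta\ge0$ and $x'=D-g'_\theta\ge0$. Then $w_\theta=-x+(h/D)x'$. If $\theta=e$, then $x=3h\ge2\eta$. Hence, for every $\theta$,
$$\frac12-y_\theta=\frac{x+x'-\eta\mathbf 1_{\{\theta=e\}}}{6(h+D)}\ge\frac{x+x'}{12(h+D)}\ge\frac{|w_\theta|}{192}.$$
Summing over the items of $J$ proves the last claim for configurations with one or two items. □

*Proof of Lemma 4.4.* Let $E=\sum_{J\in\mathcal K}2^{\mathrm{level}(J)}|v(J)|$. Put $f_i=v_{a_i}$ and $\epsilon_i=f_{i-1}+f_{i^+}-2f_i$. Each $\epsilon_i$ is the difference between the values of $v$ on the two unprimed rungs with index $i$. Therefore
$$\sum_{i=1}^{n-1}2^{\lfloor i/3\rfloor}|\epsilon_i|\le E.$$

Define slopes $\mu_i=(f_i-f_{i-1})/(h_i-h_{i-1})$ for $1\le i\le n$. For $1\le i=3j+\nu<n$, substitution gives
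$$\mu_{i+1}-\mu_i=\begin{cases}2^j\epsilon_i,&\nu\in\{1,2\},\\ 2^{j-1}(\epsilon_i-\epsilon_{i+1}),&\nu=0.\end{cases}$$
Thus every slope is within $2E$ of $\mu:=\mu_n$. Summing increments gives $|f_i-f_0-\mu h_i|\le12E$.

The same holds for $f'_i=v_{a'_i}$ with its last slope $\mu'$. The values of $v$ on the two links differ by $\eta(\mu-\mu')$, so $|\mu-\mu'|\le E$.

The anchors $\{a_0,a_0,a_0\}$ and $\{a'_n,a'_n\}$ give $|f_0|\le E$ and $|f'_n|\le E$. Uniformly in $i$, we conclude that
$$f_i=\mu h_i+O(E),\qquad f'_i=\mu(h_i-h)+O(E).$$
The rungs with a repeated item give $v_{b_i}=-2f_i+O(E)$ and $v_{b'_i}=-2f'_i+O(E)$. The remaining anchor has value
$$f_n+f'_n+v_{b'_1}=\mu(3h-2)+O(E),$$
which is at most $E$ in absolute value. Since $3h-2\ge7$, we get $\mu=O(E)$. All ladder coordinates of $v$ are therefore $O(E)$, and either link then gives $v_e=O(E)$.

The inequality just proved shows that $v^\top M=0$ forces $v=0$, so the square matrix $M$ is invertible. Row $J$ of $M^{-1}$ takes the value $1$ on $J$ and $0$ on the rest of $\mathcal K$. Applying the inequality to this row gives the last claim. □

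*Proof of Lemma 4.5.* Let $z=M^{-1}N$. By (1), $\mathbb Ez_J\ge\gamma T$ for every $J\in\mathcal K$. Each $z_J$ is a sum of $T$ i.i.d. terms, so Lemma 4.4 gives $\operatorname{Var}z_J\le C_0^2\,4^{\mathrm{level}(J)}T$.

There are at most $12$ rungs at each level $0,\dots,m-1$. Counting also the links and anchors, $\sum_{J\in\mathcal K}4^{\mathrm{level}(J)}\le7\cdot4^m$. By Chebyshev's inequality and a union bound,
$$\mathbb P[z\not\ge0]\le\frac{7C_0^2\,4^m}{\gamma^2T}\le\frac14$$
for $C_1=\max\{1,28C_0^2\}$.

When $z\ge0$, taking $\lceil z_J\rceil$ bins of each configuration $J\in\mathcal K$ packs all the items. Since $y(J)=1$ on $\mathcal K$, this uses at most $\sum_Jz_J+k=y\cdot N+k$ bins. □
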